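# When Does Flatness Imply Hyponormality? Rank Conditions on Tori and Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** In real polynomial optimization, a positive semidefinite moment matrix comes from a measure as soon as it is flat, that is, as soon as its rank does not grow at the last step. The same has been asserted for the Toeplitz matrices of the complex moment hierarchy, on the ground that their shift operators are automatically jointly hyponormal. We show that this fails in every dimension $n\geq2$ and at every order $d\geq2$, and we determine what is true instead. The Toeplitz flat extension theorem holds for a lower set of monomials if and only if that set is a box. For the total-degree truncation on any product of spheres, we find all the sequences of ranks that guarantee a measure. On the torus the condition is $\operatorname{rank}M_{d-1}\leq\operatorname{rank}M_{d-2}+1$, and the rank of $M_d$ plays no role. Flatness gives a false certificate of optimality for an open set of objectives.

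## 1. Introduction

Split the variables $z_1,\dots,z_n$ into blocks, and let
$$K:=\Big\{z\in\mathbb C^n:\ \sum_{k\in J}|z_k|^2=1\ \text{ for every block }J\Big\}.$$
A single block gives the sphere, and blocks of size one give the torus. We wish to minimize over $K$ a real-valued polynomial $f=\sum f_{\alpha,\beta}\bar z^\alpha z^\beta$ with $|\alpha|,|\beta|\leq d$.

The complex relaxation of order $d$ of Josz and Molzahn [9] minimizes $L_y(f):=\sum f_{\alpha,\beta}y_{\alpha,\beta}$ subject to $y_{0,0}=1$ and
$$M_d(y):=(y_{\alpha,\beta})_{|\alpha|,|\beta|\leq d}\succcurlyeq0,\qquad \sum_{k\in J}y_{\alpha+e_k,\beta+e_k}=y_{\alpha,\beta}\tag{1.1}$$
for all blocks $J$ and all $|\alpha|,|\beta|\leq d-1$. We call $y$ *admissible* if it satisfies (1.1) and $y_{0,0}>0$. On the torus, the equations say that $M_d(y)$ is Toeplitz: $y_{\alpha,\beta}$ depends only on $\beta-\alpha$.

We say that $y$ *has a measure* if $y_{\alpha,\beta}=\int\bar z^\alpha z^\beta d\mu$ for a positive measure $\mu$ on $K$. Such data form a closed set, since $K$ is compact. When an optimal $y$ has a measure, the relaxation is exact and the measure is carried by global minimizers.

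The data are *flat* if $\operatorname{rank}M_d(y)=\operatorname{rank}M_{d-1}(y)$. Flat positive semidefinite Hankel matrices come from measures on $\mathbb R^n$, by the theorem of Curto and Fialkow [4]. For complex data, Josz [8] extracts a measure when the shift operators are jointly hyponormal. His Theorem 4.2 states that this condition may be dropped for Toeplitz data, as it may for Hankel data. Applied to the torus, it says that flat admissible data have a measure. The proof takes for granted that the shifts commute.

The later criteria of [9] and of Wang [16] require the rank to be constant over two steps, and our counterexamples do not affect them. This leaves two questions. Are flat Toeplitz data hyponormal? More generally, which sequences of ranks guarantee a measure?

Section 2 lists our answers. Section 3 introduces the shifts, and Section 4 contains the main theorems. An extraction procedure follows in Section 5, examples in Section 6, and a conclusion in Section 7. Three lemmas on finite sets of points are in the Appendix.

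## 2. Contributions

1. We prove that the Toeplitz flat extension theorem holds for a lower set exactly when the set is a box (Theorem 4.1). In particular, the Toeplitz half of [8, Theorem 4.2] is false for all $n,d\geq2$.
2. We determine all the rank sequences that guarantee a measure on $K$ (Theorem 4.2). No test based on these ranks can do better. On the torus, our test is strictly more general than two-step flatness, and it also covers data that are not flat.
3. On the two-dimensional torus, we show that almost all flat data near a generic flat measure of maximal rank have no measure. At each order $d\geq2$, flatness gives a false certificate for an open set of objectives (Theorem 4.3).
4. We extend the extraction algorithm to the new cases (Section 5). We also show that a flat optimal solution can report the value $0$ for an objective that is uniformly close to $2$ (Example 6.3).

## 3. Joint hyponormality

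Let $y$ be admissible of order $d\geq2$, and write $y_{\alpha,\beta}=x_\alpha^*x_\beta$. Put
$$H_j:=\operatorname{span}(x_\alpha)_{|\alpha|\leq j},\qquad r_j:=\dim H_j=\operatorname{rank}M_j(y),\qquad h_j:=r_j-r_{j-1},$$
with $r_j=0$ for $j<0$. We call $(h_0,\dots,h_d)$ the *increments* of $y$. The *kernel* of $y$ consists of the polynomials $\sum p_\alpha z^\alpha$ of degree at most $d$ with $\sum p_\alpha x_\alpha=0$. Any measure of $y$ is carried by their common zeros.

By (1.1), the *shifts* $T_k:H_{d-1}\to H_d$, $T_kx_\alpha=x_{\alpha+e_k}$, are well defined and satisfy
$$\sum_{k\in J}\|T_kv\|^2=\|v\|^2\quad\text{on }H_{d-1},\qquad T_iT_j=T_jT_i\quad\text{on }H_{d-2}.\tag{3.1}$$
In particular, the kernel is stable under multiplication by polynomials, up to degree $d$. For flat data the shifts act on $H_d$, but (3.1) gives commutation only on $H_{d-2}$.

Operators $T_1,\dots,T_n$ are *jointly hyponormal* if the block matrix $([T_j^*,T_i])_{i,j}$ is positive semidefinite. In finite dimension, this holds exactly when they are normal and commute [8, Section 3]. The next lemma combines the argument of [8] with the finite-dimensional case of a theorem of Athavale [2].

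**Lemma 3.1.**

(i) *Suppose the shifts extend to commuting normal operators $U_k$ on $H_d$ with $\sum_{k\in J}U_k^*U_k=I$ for every block. Then $y$ has an $r_d$-atomic measure.*

(ii) *For flat $y$, the following are equivalent: $y$ has a measure; the shifts commute; the shifts are jointly hyponormal.*

*Proof.* (i) Take a joint orthonormal eigenbasis $(p_l)$, with joint eigenvalues $a_l\in K$. Since $x_\alpha=U^\alpha x_0$, the measure $\sum_l|p_l^*x_0|^2\delta_{a_l}$ represents $y$. It cannot have fewer than $r_d$ atoms.

(ii) A measure $\mu$ embeds $H_d$ in $L^2(\mu)$ and turns the shifts into multiplications, so they commute.

Now suppose that they commute, and fix a block. Its shifts have a common eigenvector. By (3.1) and a unitary change of the variables of the block, we may take the eigenvalue to be $(1,0,\dots,0)$. The first shift is a contraction, so the averages of its powers converge to the orthogonal projection onto its fixed space $E$. This projection commutes with the other shifts of the block, and these vanish on $E$ by (3.1). By induction on $E^\perp$, the shifts are normal, hence jointly hyponormal.

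Finally, jointly hyponormal shifts give a measure by (i). ∎

For unitary shifts, the determinant can replace the trace used in [8].

**Lemma 3.2.** *If two unitary matrices satisfy $UV=VU$ on a hyperplane, then they commute.*

*Proof.* The unitary matrix $(VU)^{-1}UV$ fixes a hyperplane pointwise and has determinant one. ∎

## 4. Truncated moment problem

Positive semidefinite Toeplitz matrices in several variables need not have a measure [14]. Gabardo [6] studied this for general index sets and related it to unitary matrices. For matrices indexed by a box, there are sufficient bounds on the rank [18], sharp in the cases treated in [13], and there is a flat extension theorem [15]. For Hankel matrices, Laurent and Mourrain [10] proved flat extension for every monomial set connected to $1$. Flat data without a measure were found numerically on a sphere in [8, Example 6.4]. We know of no earlier Toeplitz counterexample to flat extension.

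A *lower set* is a finite nonempty $\Lambda\subset\mathbb N^n$ such that $0\leq\beta\leq\alpha\in\Lambda$ implies $\beta\in\Lambda$. It is a *box* if it has a greatest element. Put $\Lambda^+:=\Lambda\cup\bigcup_k(\Lambda+e_k)$. A matrix indexed by $\Lambda^+$ is *flat* if its principal submatrix on $\Lambda$ has the same rank. The hierarchy corresponds to $\Lambda=\{|\alpha|\leq d-1\}$.

**Theorem 4.1.** *Let $\Lambda$ be a lower set. Every flat positive semidefinite Toeplitz matrix indexed by $\Lambda^+$ has a measure on the torus if and only if $\Lambda$ is a box.*

The "if" part is close to the known results above. We prove it because it shows what other shapes lack, namely complex symmetry of the shifts.

*Proof.* ($\Longleftarrow$) Write the matrix as $x_\alpha^*x_\beta=y(\beta-\alpha)$, and let $m$ be the greatest element of $\Lambda$. The shifts are unitary on $H=\operatorname{span}(x_\alpha)_{\alpha\in\Lambda}$. The formula
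$$(x_\alpha\,|\,x_\beta):=x_{m-\alpha}^*x_\beta=y(\alpha+\beta-m),\qquad\alpha,\beta\in\Lambda,$$
defines a nondegenerate symmetric bilinear form on $H$. With $T_0=I$ and $e_0=0$,
$$(x_\alpha\,|\,T_i^*T_jx_\beta)=y(\alpha+\beta-m+e_j-e_i),\qquad 0\leq i,j\leq n.$$
Thus $T_i^*$, $T_j$ and $T_i^*T_j$ are all symmetric for this form. Transposing the product gives $T_i^*T_j=T_jT_i^*$. The unitaries therefore commute, and the proof of Lemma 3.1(i) gives a measure.

($\Longrightarrow$) Let $\Lambda$ not be a box, and suppose first that $n=2$. Let $A$ and $B$ be the numbers of points in its bottom row and its first column. Let $a$ and $b$ be those in its top row and its last column. Then $1\leq a<A$ and $1\leq b<B$. Define
$$\Gamma:=\mathbb Z(a,b)+\mathbb Z(-A,B-b),$$
the lattice of the classical tiling by an L-shape [17]. Take orthonormal vectors $\xi_c$ indexed by $c\in\mathbb Z^2/\Gamma$, and for $\alpha\in\Lambda^+$ set
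$$x_\alpha:=\begin{cases}-\xi_{\alpha+\Gamma}&\text{if }\alpha_1=A,\\ \phantom{-}\xi_{\alpha+\Gamma}&\text{otherwise.}\end{cases}\tag{4.1}$$

*The Gram matrix is Toeplitz.* Let $\alpha=(A,j)\in\Lambda^+$, so that $0\leq j<b$. Suppose that $\beta=\alpha+s(a,b)+t(-A,B-b)$ lies in $\Lambda^+$, with $s,t\in\mathbb Z$ and $\beta_1<A$.

- If $t\leq0$, then $s<0$, so $\beta_2<0$, which is impossible.
- If $t\geq2$, then $s\geq1$, so $\beta_2>B$, which is impossible.
- If $t=1$, then $\beta=(sa,\,B+j+(s-1)b)$. Here $s\geq1$ would force $\beta=(a,B)\notin\Lambda^+$, so $s=0$.

Hence $\beta_1=0$. It follows that, for any $\alpha,\beta\in\Lambda^+$, the entry $x_\alpha^*x_\beta$ depends only on $\gamma=\beta-\alpha$. It is $0$ if $\gamma\notin\Gamma$, it is $-1$ if $\gamma\in\Gamma$ and $|\gamma_1|=A$, and it is $1$ otherwise.

*It is flat.* Modulo $\Gamma$, we have $(A,j)\equiv(0,j+B-b)\in\Lambda$ for $j<b$, and $(i,B)\equiv(i+A-a,0)\in\Lambda$ for $i<a$. From any other point of $\Lambda^+$, subtract $(a,b)$ until $\alpha_1<a$ or $\alpha_2<b$. The result lies in $\Lambda$.

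*It has no measure.* Its kernel contains
$$z_1^az_2^b-1,\qquad z_1^A+z_2^{B-b},\qquad z_2^B-z_1^{A-a}.$$
On the torus, the vanishing of the last two gives $z_1^az_2^b=-1$. So there is no common zero.

For general $n$, let $m_j:=\max_{\alpha\in\Lambda}\alpha_j$. Let $k\geq2$ be the least index with $(m_1,\dots,m_k,0,\dots,0)\notin\Lambda$, and put $\pi(\alpha):=(\alpha_1+\dots+\alpha_{k-1},\alpha_k)$. Then $\pi(\Lambda)$ is a lower set but not a box, and $\pi(\Lambda^+)=\pi(\Lambda)^+$. Apply (4.1) to $\pi(\Lambda)$. The vectors $x_{\pi(\alpha)}$ have a flat Toeplitz Gram matrix. A measure for it would be carried by the set where $z_1=\dots=z_{k-1}$ and $z_{k+1}=\dots=z_n=1$. Its image under $z\mapsto(z_1,z_k)$ would represent the planar data, a contradiction. ∎

We return to the total-degree truncation. The *profile* of a lower set in $\{|\alpha|\leq d\}$ is the list of its numbers of points of degrees $0,\dots,d$. An *O-sequence* is the profile of such a set. Order the exponents of each degree by increasing $\alpha_n$, then by increasing $\alpha_{n-1}$, and so on. A lower set is *lexicographic* if it is an initial segment in each degree.

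Macaulay's theorem [11] says that the Hilbert function, up to degree $d$, of any nonzero graded quotient of $\mathbb C[z]$ is the profile of a lexicographic lower set. Applied to the leading forms of the kernel, it shows that the increments of admissible data form an O-sequence. Every O-sequence occurs, by Lemma B.1. Note also that if $j\geq1$ and $h_j\leq1$, then $h_{j+1}\leq h_j$.

**Theorem 4.2.** *Let $d\geq2$ and let $h=(1,h_1,\dots,h_d)$ be an O-sequence. All admissible data with increments $h$ have a measure if and only if one of the following holds:*

(a) $h_{d-1}=0$;

(b) $h_1=1$;

(c) $h_{d-1}=1$ *and $K$ is the torus.*

*In each of these cases there is a measure with $r_d$ atoms.*

Case (a) is two-step flatness and is essentially known [9, 2]. The last increment $h_d$, whose vanishing defines flatness, does not appear in the criterion.

*Proof.* ($\Longleftarrow$) In case (b), number the variables so that $x_0$ and $x_{e_1}$ span $H_1$. The kernel then contains polynomials $z_k-c_kz_1-b_k$, so $T_k=c_kT_1+b_k$ on $H_{d-1}$.

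If $h_d=0$, the shifts commute: by (3.1) in case (a), by the last formula in case (b), and by Lemma 3.2 in case (c). Lemma 3.1 then applies. We may therefore assume that $h_{d-1}=h_d=1$, in case (b) or (c).

*Step 1: splitting off finitely many atoms.* We construct a subspace $N\subset H_{d-2}$ on which the shifts are commuting unitaries, such that, with $G:=H_{d-1}\ominus N$ and $G^+:=H_d\ominus N$,
$$T_kG\subset G^+\qquad\text{and}\qquad T_k=c_kT_1+b_k\ \text{ on }G.\tag{4.2}$$
In case (b), take $N=\{0\}$.

In case (c), the shifts induce maps between the lines $H_{d-1}/H_{d-2}$ and $H_d/H_{d-1}$. These maps are not all zero, so we may assume that the one induced by $T_1$ is nonzero. Define
$$E_0:=H_{d-1},\qquad E_{j+1}:=\{v\in H_{d-1}:T_1v\in E_j\}.\tag{4.3}$$
Then $E_1=H_{d-2}$, the chain decreases, and $T_1$ injects $E_{j+1}/E_{j+2}$ into $E_j/E_{j+1}$. The dimension thus drops by one at each step, until the chain stops at some $E_s=:N$ with $s\geq1$. We have $T_1N\subset N$. If $u\in E_{s-1}\setminus N$, then $u,T_1u,\dots,T_1^{s-1}u$ is a basis of $H_{d-1}$ modulo $N$.

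Choose $c_k$ so that $D_k:=T_k-c_kT_1$ maps $E_0$ into itself. For $v\in E_1$, we have $T_1D_kv=D_kT_1v\in E_0$, so $D_kE_1\subset E_1$. Hence, for some scalar $b_k$, the operator $R_k:=D_k-b_k$ maps $E_0$ into $E_1$.

Since $T_1R_k=R_kT_1$ on $E_1$, induction gives $R_kE_j\subset E_{j+1}$ for all $j$. Thus $R_kN\subset N$, and $R_kT_1^ju=T_1^jR_ku\in N$ for $j<s$. So the range of $R_k$ lies in $N$.

It follows that $N$ is invariant under every $T_k$. Being an isometry, $T_k$ maps $N$ onto $N$, and therefore $G$ into $G^+$. Then $R_kG\subset N\cap G^+=\{0\}$, which proves (4.2). The shifts commute on $N$ by (3.1).

*Step 2: the remainder lies on a circle.* Let $x$ be the projection of $x_0$ onto $G^+$. By (4.2), the projection of $H_j$ is spanned by $x,T_1x,\dots,T_1^jx$. Since $G\neq G^+$, the vectors $x,\dots,T_1^dx$ are linearly independent.

Apply (3.1) to the block containing the index $1$, and complete the square. This gives $\|(T_1-w_0)v\|=\rho\|v\|$ on $G$, for some $w_0\in\mathbb C$, with $\rho>0$ by independence. So $S:=(T_1-w_0)/\rho$ is an isometry from $G$ to $G^+$, and we may write $T_k=c_k'S+b_k'$ on $G$.

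For a block $J$, define $\kappa\in\mathbb R$ and $\omega\in\mathbb C$ by
$$\sum_{k\in J}|c_k'w+b_k'|^2-1=\kappa+\omega w+\bar\omega\bar w\qquad(|w|=1).$$
Polarizing (3.1) gives
$$\kappa\,u^*v+\omega\,u^*Sv+\bar\omega\,(Su)^*v=0\qquad(u,v\in G).$$
Since $d\geq2$, we may take $(u,v)=(x,Sx)$, $(Sx,Sx)$ and $(Sx,x)$. The three equations say that $\bar\omega x+\kappa Sx+\omega S^2x$ is orthogonal to $x$, $Sx$ and $S^2x$. This vector is therefore zero, and $\kappa=\omega=0$.

Extend $S$ to a unitary $U$ on $G^+$. The operators
$$U_k:=T_k|_N\oplus(c_k'U+b_k')\tag{4.4}$$
satisfy the hypotheses of Lemma 3.1(i).

($\Longrightarrow$) Suppose that (a), (b) and (c) all fail, and let $\Lambda$ be the lexicographic set with profile $h$. Then $n\geq2$, and $\Lambda$ contains $e_2$ and $(d-1)e_1$. On the torus it also contains $(d-2)e_1+e_2$.

For finite $Z\subset K$, write $y^Z$ for the data of $\sum_{a\in Z}\delta_a$. By closedness, data without a measure still have none after a small multiple of $y^Z$ is added.

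*The torus in $\mathbb C^2$.* Apply (4.1) to $\{|\alpha|\leq d-1\}$, so that $A=B=d$ and $a=b=1$. The map $\alpha\mapsto\alpha_1-\alpha_2$ identifies $\mathbb Z^2/\Gamma$ with $\mathbb Z/(2d-1)$. The data thus have increments $(1,2,\dots,2,0)$, and their kernel contains $q:=z_1z_2-1$. Polynomials of degree at most $j$ form a space of dimension $2j+1$ modulo $q$. Hence every kernel polynomial of degree less than $d$ is a multiple of $q$.

While $r_d<2d+1$, some kernel polynomial is not a multiple of $q$, and so is nonzero at some point of the circle $K\cap\{q=0\}$. A small mass at that point raises $r_d$ by one and leaves the other ranks unchanged. In this way we reach the increments $\min(h_j,2)$.

Let $\Lambda':=\{\alpha\in\mathbb N^2:\alpha+2e_2\in\Lambda\}$. If it is empty, we are done. Otherwise, Lemma B.1 gives a set $Z$ that avoids $\{q=0\}$ and realizes the profile of $\Lambda'$. By Lemma A.1 with $t=d$, adding a small multiple of $y^Z$ gives the increments $h$.

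*The sphere in $\mathbb C^2$.* We use a two-point functional of the kind considered by Putinar and Scheiderer [12]. Let $\Lambda':=\{\alpha\in\mathbb N^2:\alpha+e_2\in\Lambda\}$, and let $Z$ realize its profile and avoid $\{z_1z_2=0\}$. Pick $a\in Z$ and put $a':=(1/\bar a_1,0)$, so that $a^*a'=1$. Let $\sigma$ be normalized arclength on $K\cap\{z_2=0\}$. For $\theta>0$, define
$$y_{\alpha,\beta}:=\int\bar z^\alpha z^\beta d\sigma+\bar a^\alpha a^\beta+\theta\big(\bar a^\alpha a'^\beta+\bar a'^\alpha a^\beta\big).$$
The equations in (1.1) hold. Writing $p(z_1,0)=\sum p_iz_1^i$, we have
$$L_y(|p|^2)=|p(a)+\theta p(a')|^2+\sum_i|p_i|^2-\theta^2\Big|\sum_ip_i\bar a_1^{-i}\Big|^2.$$
Put $\theta_j:=(\sum_{i=0}^j|a_1|^{-2i})^{-1/2}$, a strictly decreasing sequence, and let $j\geq1$. If $\theta<\theta_j$, then $M_j(y)$ is positive semidefinite of rank $j+2$, with the same kernel as for $\sigma+\delta_a$. If $\theta=\theta_j$, it is positive semidefinite of rank $j+1$. We take $\theta<\theta_d$ if $h_d\geq1$, and $\theta=\theta_d$ if $h_d=0$.

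The kernel contains $z_2(z_1-a_1)$, so a measure would integrate $z_2\overline{(z_1-a_1)}$ to zero. But $L_y$ gives this function the value $\theta a_2\overline{(a_1'-a_1)}\neq0$. Hence $y$ has no measure.

Now add a small multiple of $y^{Z\setminus\{a\}}$. In degrees less than $d$, and also in degree $d$ if $h_d\geq1$, the kernel becomes that of $\sigma+\sum_{c\in Z}\delta_c$. By Lemma A.1 with $q=z_2$ and $t=d$, the increments in these degrees are the $h_j$. If $h_d=0$, then moreover $r_d\leq(d+1)+|Z|-1=|\Lambda|=r_{d-1}$.

*The case $n\geq3$.* Unless $K$ is the torus, number the variables so that $z_1$ and $z_2$ share a block. The slice $K'$ of Appendix B is then a torus exactly when $K$ is. The profile of $\Lambda\cap\{\alpha_n=0\}$ still violates (a), (b) and (c). By induction on $n$, it is realized on $K'$ by data without a measure. Lemma B.1(ii) and closedness complete the proof. ∎

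In particular, $r_{d-1}\leq2d-2$ guarantees a measure on the torus, and $r_{d-1}\leq d$ does so on every other $K$. For $n\geq2$, flat data show that neither bound can be raised.

The counterexamples so far are special configurations. The next theorem shows that the failure is typical.

**Theorem 4.3.** *Let $K$ be the torus in $\mathbb C^2$, let $d\geq2$, and put $r=d(d+1)/2$.*

(i) *For $Z$ in a dense open subset of $K^r$, the flat admissible data near $y^Z$ form a real-analytic manifold of dimension $2d^2+d$ containing $y^Z$. Outside a proper analytic subset of this manifold, the data have no measure.*

(ii) *There is a nonempty open set of objectives $f$ for which every optimal solution of the relaxation of order $d$ is flat, while the optimal value is strictly less than $\min_Kf$.*

*Proof.* (i) Take $Z=((u_k,v_k))_{k\leq r}$ as in Lemma C.1, with the polynomials $q_i$, $\ell_k$ and $\lambda_{kl}$ of Appendix C. Hermitian Toeplitz data form a real vector space of dimension $3d^2+3d+1$. Near $y^Z$, the matrix $M_{d-1}(y)$ is positive definite. So $y$ is admissible and flat exactly when the Schur complement of $M_{d-1}(y)$ in $M_d(y)$ vanishes.

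The differential of this complement at $y^Z$ is $\dot y\mapsto(L_{\dot y}(\bar q_iq_j))_{i,j}$. By Lemma C.1, it maps onto the Hermitian matrices of size $d+1$. We obtain a manifold of dimension $2d^2+d$, which we shrink to be connected. Its tangent space at $y^Z$ is the annihilator of the products $\bar q_iq_j$.

Write the shifts in the basis $\ell_1,\dots,\ell_r$. They depend analytically on $y$, and at $y^Z$ they are $\operatorname{diag}(u_k)$ and $\operatorname{diag}(v_k)$. Differentiating $L_y(\bar\ell_k(z_1\ell_l-T_1\ell_l))=0$ at $y^Z$ gives
$$(\dot T_1)_{kl}=L_{\dot y}\big(\bar\ell_k\ell_l(z_1-u_l)\big),$$
and similarly for $T_2$. The $(k,l)$ entry of the derivative of $[T_1,T_2]$ is therefore
$$(v_l-v_k)(\dot T_1)_{kl}+(u_k-u_l)(\dot T_2)_{kl}=L_{\dot y}(\bar\ell_k\ell_l\lambda_{kl}).$$
For $k\neq l$, Lemma C.1 shows that this is nonzero for some tangent vector $\dot y$.

The $u_k$ are distinct, so $T_1$ has analytic rank-one spectral projections $\Pi_k$. For $k\ne l$, the analytic function $\Pi_k[T_1,T_2]\Pi_l$ has a nonzero differential at $y^Z$. Outside a proper analytic subset, all these functions are nonzero. At such a point there is no measure, by Lemma 3.1. Moreover $\Pi_kT_2\Pi_l\neq0$ for all $k\neq l$, so only scalars commute with both shifts.

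(ii) Fix such a point $y$, close enough to $y^Z$ that its kernel has a basis $q_0,\dots,q_d$ whose products $\bar q_iq_j$ are still independent on $K$. Normalize $y_{0,0}=1$ and put $f:=\sum|q_i|^2$. The relaxation has value zero.

The kernel of any optimal $y'$ contains the $q_i$. Hence $y'_{\alpha,\beta}=x_\alpha^*Qx_\beta$ for some operator $Q$. The Toeplitz property gives $T_k^*QT_k=Q$, so $Q$ is scalar and $y'=y$.

We finish with the usual stability argument under strict complementarity [1]. The dual problem maximizes $\lambda$ subject to $f-\lambda=\sum W_{\alpha,\beta}\bar z^\alpha z^\beta$ on $K$, with $W\succcurlyeq0$. The identity matrix is strictly feasible for the primal. So for every objective there is no duality gap, and the dual optimum is attained.

For our $f$, an optimal $W$ represents a sum of squared moduli of kernel polynomials. By the independence of the $\bar q_iq_j$, it is unique and has rank $d+1$.

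The primal feasible set is compact, and $\operatorname{tr}W$ is the mean of $f-\lambda$ over $K$. Optimal solutions thus stay bounded as the objective tends to $f$, and by uniqueness they converge to $y$ and $W$. For a nearby objective, any optimal pair $(y',W')$ therefore satisfies $\operatorname{rank}M_{d-1}(y')=r$ and $\operatorname{rank}W'\geq d+1$. Complementarity gives $\operatorname{rank}M_d(y')\leq r$, so $y'$ is flat. If the relaxation were exact, a Dirac measure would be an optimal solution of rank $1<r$. ∎

## 5. Algorithm

**Input:** admissible data $y$ of order $d\geq2$.

**Output:** an $r_d$-atomic measure, "no measure", or "undecided".

1. Factorize $M_d(y)$, and compute the increments and the shifts.
2. If $h_d=0$, return "no measure" unless the shifts commute. This check is unnecessary in cases (a), (b) and (c). Set $U_k:=T_k$.
3. If $h_d>0$, return "undecided" unless (b) or (c) holds. Take $N=\{0\}$ in case (b), and otherwise compute $N$ from (4.3). Form the operators (4.4).
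4. Diagonalize the $U_k$ in a common orthonormal basis $(p_l)$, as in [8].
5. Return $\sum_l|p_l^*x_0|^2\,\delta_{(p_l^*U_kp_l)_{1\leq k\leq n}}$.

Correctness follows from Lemma 3.1 and the proof of Theorem 4.2. If $y$ is optimal, the atoms are global minimizers.

## 6. Examples

All the computations below are exact.

**Example 6.1 (A false certificate).** On the torus in $\mathbb C^2$, minimize
$$f=|z_1z_2-1|^2+|z_1^2+z_2|^2+|z_2^2-z_1|^2.$$
In the order $1,z_1,z_2,z_1^2,z_1z_2,z_2^2$, construction (4.1) gives
$$M_2(y)=\begin{pmatrix}1&0&0&0&1&0\\0&1&0&0&0&1\\0&0&1&-1&0&0\\0&0&-1&1&0&0\\1&0&0&0&1&0\\0&1&0&0&0&1\end{pmatrix}.$$
This matrix is positive semidefinite and Toeplitz, with $r_1=r_2=3$ and $L_y(f)=0$. The relaxation thus has value $0$. Every optimal solution has the three binomials in its kernel and is therefore flat. Yet the shifts of $y$ satisfy
$$T_1T_2=\operatorname{diag}(1,1,-1),\qquad T_2T_1=\operatorname{diag}(1,-1,1).$$
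On the torus, $f=\sum_{i=1}^3(2-2\cos\theta_i)$, where the angles are subject only to $\theta_1+\theta_2+\theta_3\equiv\pi$ modulo $2\pi$. The true minimum is $3$.

**Example 6.2 (A certificate without flatness).** On the same torus, let
$$f=|z_2-1|^2\big(|z_1-1|^2+|z_2+1|^2\big).$$
The minimizers are the circle $z_2=1$ and the point $(1,-1)$. At every order $d\geq2$, the optimal solutions of maximal rank have ranks $1,3,4,\dots,d+2$, so they are never flat. Case (c) applies at $d=3$. The algorithm returns the isolated point and four points of the circle.

**Example 6.3 (The size of the error).** Fix $d\geq2$ and $\delta>0$. We construct $f$ with $|f-2|\leq\delta$ on a torus, whose relaxation of order $d$ has value $0$ and only flat optimal solutions. The use of random signs on a design goes back to Dixon [5].

Let $n+1$ be a large multiple of $d!$. Homogenize all monomials to degree $d$ with a variable $z_0$. Baranyai's theorem [3] says that, if $j$ divides $n+1$, the $j$-subsets of $\{0,\dots,n\}$ can be split into classes, each of which partitions $\{0,\dots,n\}$.

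A monomial is determined by its support and by the ordered list of its nonzero exponents. Apply the theorem once for each such list. The monomials then fall into classes whose supports partition $\{0,\dots,n\}$. The class of an exponent $\alpha\in\mathbb N^n$ with $|\alpha|=d$ contains exactly one monomial involving $z_0$, that is, exactly one exponent $\alpha'$ with $|\alpha'|<d$.

Take the $x_\beta$ with $|\beta|<d$ to be orthonormal. For $|\alpha|=d$, put $x_\alpha:=\varepsilon_\alpha x_{\alpha'}$ with $\varepsilon_\alpha=\pm1$. A nonzero off-diagonal entry of the Gram matrix joins two homogenized monomials with disjoint supports. No other pair has the same quotient, so the matrix is Toeplitz.

With $m=\binom{n+d-1}{d}$, let
$$f:=\frac1m\sum_{|\alpha|=d}|z^\alpha-\varepsilon_\alpha z^{\alpha'}|^2.$$
The relaxation has value $0$, and all its optimal solutions are flat, as in Example 6.1.

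On the torus, $f=2-\frac2m\sum\varepsilon_\alpha\operatorname{Re}z^{\alpha-\alpha'}$. Choose the signs independently and uniformly. By Hoeffding's inequality, $|f(z)-2|>\delta/2$ has probability at most $2e^{-m\delta^2/32}$ at each point. The function $f$ is $4d$-Lipschitz in the angles for the maximum norm, so it suffices to control a grid of $\lceil8\pi d/\delta\rceil^n$ points. Since $m\geq n^2/2$, suitable signs exist for large $n$.

## 7. Conclusion

The flat extension theorem carries over from Hankel to Toeplitz matrices on boxes, where the shifts are complex symmetric, and on no other lower set. In the complex hierarchy on the torus, flatness alone is therefore not a valid stopping criterion. The best criterion based on the ranks is $\operatorname{rank}M_{d-1}\leq\operatorname{rank}M_{d-2}+1$. For flat data that do not meet it, hyponormality has to be checked.

## Appendix A. First Lemma

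**Lemma A.1.** *Let $y$ be admissible, let $q$ be a kernel polynomial of degree $e\geq1$, and let $Z\subset K$ be a finite set on which $q$ has no zero. Suppose that, for some $t$ with $e\leq t\leq d$:*

- *every function on $Z$ is given by a polynomial of degree at most $t-e$;*
- *every kernel polynomial of degree less than $t$ is a multiple of $q$.*

*Then, for all $\varepsilon>0$, the increments of $y+\varepsilon y^Z$ are $h_j(y)+h_{j-e}(y^Z)$.*

*Proof.* The kernel of the sum is the intersection of the two kernels. So $r_j$ increases by the dimension of the space of restrictions to $Z$ of the kernel polynomials of $y$ of degree at most $j$. The multiples of $q$ contribute $r_{j-e}(y^Z)$. For $j<t$ there are no other kernel polynomials. For $j\geq t$ the multiples of $q$ already give every function on $Z$. ∎

## Appendix B. Second Lemma

For $n\geq2$, put $c=1$ if $\{n\}$ is a block, and $c=0$ otherwise. Then $K\cap\{z_n=c\}=K'\times\{c\}$, where $K'$ is a product of spheres in $\mathbb C^{n-1}$. Substituting $z_n=c$ turns admissible data on $K'$ into admissible data on $K$. This changes neither the ranks nor the existence of a measure. The recursion below follows Geramita, Maroscia and Roberts [7].

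**Lemma B.1.** *Let $\Lambda\subset\{|\alpha|\leq d\}$ be a lexicographic lower set with profile $h$.*

(i) *There is a set $Z\subset K$ of $|\Lambda|$ points such that $y^Z$ has increments $h$. It can be chosen to avoid the zeros of any given nonzero polynomial in $z$.*

(ii) *Let $n\geq2$, and let $y'$ be admissible on $K'$, with increments equal to the profile of $\Lambda_0:=\Lambda\cap\{\alpha_n=0\}$. Then there is a set $Z'\subset K\setminus\{z_n=c\}$ of $|\Lambda|-|\Lambda_0|$ points such that $y'+\varepsilon y^{Z'}$ has increments $h$ for all $\varepsilon>0$.*

*Proof.* We use induction on $n+|\Lambda|$. For $n=1$, any $|\Lambda|$ distinct points of the circle have the required increments.

Let $n\geq2$ and $\Lambda':=\{\alpha\in\mathbb N^n:\alpha+e_n\in\Lambda\}$. If $\Lambda'$ is empty, (ii) is trivial. Otherwise, let $t-1$ be its largest degree. Since $\Lambda$ is lexicographic, $\Lambda_0$ contains all exponents in $n-1$ variables of degree at most $t$. So the kernel polynomials of $y'$ of degree at most $t$ are multiples of $z_n-c$. By induction, the profile of $\Lambda'$ is realized by a set $Z'$ of $|\Lambda'|$ points avoiding $\{z_n=c\}$. Lemma A.1 gives (ii).

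For (i), take $\varepsilon=1$ and let $y'$ come from a subset of $K'$ given by induction. To avoid the zeros of a polynomial, move the resulting set by a generic block-diagonal unitary matrix. Such matrices preserve the ranks and act transitively on $K$, and no nonzero polynomial in $z$ vanishes on all of $K$. ∎

## Appendix C. Third Lemma

Let $K$ be the torus in $\mathbb C^2$, $d\geq2$ and $r=d(d+1)/2$. Suppose that interpolation on $Z=((u_k,v_k))_{k\leq r}\in K^r$ by polynomials of degree less than $d$ is uniquely solvable. Let $\ell_1,\dots,\ell_r$ be the Lagrange basis. For $0\leq i\leq d$, let $q_i$ be $z_1^iz_2^{d-i}$ minus its interpolant. Put
$$\lambda_{kl}:=(v_l-v_k)(z_1-u_l)+(u_k-u_l)(z_2-v_l).$$

**Lemma C.1.** *For $Z$ in a dense open subset of $K^r$, the interpolation is uniquely solvable, the $u_k$ are distinct, and for each $k\neq l$ the $(d+1)^2+1$ functions*
$$\bar q_iq_j\quad(0\leq i,j\leq d),\qquad\bar\ell_k\ell_l\lambda_{kl}$$
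*are linearly independent on $K$.*

*Proof.* After clearing denominators, each condition is the nonvanishing of a real-analytic function on the connected manifold $K^r$. By relabeling, it is enough to verify independence for one uniquely solvable configuration and one pair $k\ne l$.

Take the triangular grid $\{(a_s,b_t):s+t<d\}$, with distinct $a_s$ and distinct $b_t$ on the circle. Newton interpolation shows that it is uniquely solvable, and
$$q_i=\prod_{s<i}(z_1-a_s)\prod_{t<d-i}(z_2-b_t).$$
Let $k$ and $l$ label the points $(a_{d-1},b_0)$ and $(a_0,b_{d-1})$. Then $\ell_k$ and $\ell_l$ are proportional to $\prod_{s<d-1}(z_1-a_s)$ and $\prod_{t<d-1}(z_2-b_t)$.

Let all the nodes tend to $1$, and put $X=z_1-1$ and $Y=z_2-1$. On $K$, we have $\bar X=-X/z_1$ and $\bar Y=-Y/z_2$. After rescaling and passing to a subsequence, our functions converge to
$$\frac{Y^{2d}}{z_2^d}\Big(\frac XY\Big)^{i+j}\Big(\frac{z_2}{z_1}\Big)^i\qquad\text{and}\qquad\frac{X^{d-1}Y^{d-1}(c_1X+c_2Y)}{z_1^{d-1}},$$
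with $(c_1,c_2)\neq(0,0)$.

The Laurent polynomials of the first family are linearly independent, because $X/Y$ and $z_2/z_1$ are algebraically independent. They vanish to order $2d$ at $(1,1)$, whereas the last one vanishes to order exactly $2d-1$. The limits are thus independent, and so are the functions of a grid far enough along the subsequence. ∎
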